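\documentclass{article}
\usepackage{amsmath,amssymb,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Testing Normality against Log-Concave Alternatives via Kernel Density Estimation: The Sample Size at a Fixed Divergence Is Exponential in the Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number $n^*$ of observations needed to test normality in $\R^d$ against all log-concave densities whose Kullback--Leibler divergence from the normal family is at least $\eps$. No smoothness is assumed. For all large $d$ and all $0<\eps\le1$, we show that $\log n^*$ is of order $d\log(2/\eps)$, with universal constants. For $1\le\eps\le cd/\log d$, we show that $\log n^*$ is of order $d/\eps$, up to a factor $\log^2d$. The upper bounds are attained by a leave-one-out kernel likelihood ratio test in which the null density and the evaluation points are also smoothed by the kernel. The test uses one explicit bandwidth rule for small divergences and another for large ones, and the parametric bootstrap controls its level in finite samples. The main tool is a dimension-free differential inequality for the Fisher information of a smoothed log-concave density. The lower bounds apply to every test and come from a Poisson construction of strongly log-concave alternatives.
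\end{abstract}

\section{Introduction}

Checking multivariate normality is one of the classical goodness-of-fit problems, and kernel density estimation (KDE) offers a direct way to approach it. Al-Labadi et al.\ (2026) recently proposed the statistic
\begin{equation}
T_n=\prod_{i=1}^n\frac{\hat f_{-i}(X_i)}{f_0(X_i;\hat\theta)},\label{T}
\end{equation}
where $\hat f_{-i}$ is the KDE computed without $X_i$ and $f_0(\cdot;\hat\theta)$ is the fitted null density. For a fixed dimension and under regularity conditions, they identify the limit of $n^{-1}\log T_n$ as the Kullback--Leibler divergence from the model. They leave open how performance depends on the dimension and how the bandwidth should be chosen for testing. Behind both lies the question studied here: how many observations are needed before a given divergence can be detected?

Without a restriction on the alternative, no finite sample size suffices. We assume only log-concavity. Like the null hypothesis, this condition is affine invariant and involves no smoothness constant. It covers the logistic and Laplace laws and the uniform law on any convex body.

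Earlier work gives partial information. Arias-Castro et al.\ (2018) obtained minimax testing rates for H\"older classes in each fixed dimension. For log-concave densities, Kim and Samworth (2016), Diakonikolas et al.\ (2017) and Kur et al.\ (2019) studied estimation in Hellinger or total variation distance. To our knowledge, the dimension factors in these upper bounds are either unspecified or of the form $d^{O(d)}$. Kur et al.\ (2019) also showed that estimation to a fixed accuracy needs exponentially many observations. Testing, however, can be far easier than estimation. For example, De et al.\ (2023) distinguish the standard normal law from its truncations to convex sets, at a fixed total variation distance, with $O(d)$ observations. The closest lower bound for a functional that we know is that of Eldan (2011), who showed that $\exp(d^c)$ random points, for a small $c>0$, do not determine the volume of a convex body. Two recent preprints use tools related to ours: arXiv:2612.27425 uses Gaussian smoothing to learn distributions, and arXiv:2612.44755 treats polynomial approximation under strong log-concavity. Neither is needed below.

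Let $X_1,\dots,X_n$ be independent observations from a log-concave density $f$ on $\R^d$. Let $f_0(\cdot;\mu,\Sigma)$ be the normal density, and put
$$
\mathcal D(f)=\inf_{\mu,\Sigma}\KL\big(f\,\|\,f_0(\cdot;\mu,\Sigma)\big).
$$
We test
\begin{equation}
H_0:\ \mathcal D(f)=0\qquad\text{against}\qquad H_1:\ \mathcal D(f)\ge\eps .\label{H}
\end{equation}
Let $n^*(d,\eps)$ be the least $n$ for which some test of level $0.05$ has power at least $0.9$ at every log-concave $f$ in $H_1$. Throughout, $c$ and $C$ denote positive universal constants whose values may change. Our main result, Theorem~\ref{main}, states that for all large $d$,
\begin{align*}
c\,d\log(2/\eps)&\le\log n^*(d,\eps)\le C\,d\log(2/\eps), && 0<\eps\le1,\\
c\,d/\eps&\le\log n^*(d,\eps)\le C\min\{d,\ (d/\eps)\log^2d\}, && 1\le\eps\le cd/\log d .
\end{align*}
Thus a fixed divergence cannot be detected with fewer than $e^{cd}$ observations, and it can be detected with $e^{Cd}$.

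The upper bounds are attained by a modification of \eqref{T}. Let $\hat\mu$ and $\hat\Sigma$ be the normal maximum likelihood estimators. Let $\hat f_{-i}$ use the Gaussian kernel with bandwidth matrix $H=h^2\hat\Sigma$, and let $Z_1,\dots,Z_n$ be standard normal vectors, independent of each other and of the data. Define
\begin{equation}
\widetilde T_n=\prod_{i=1}^n\frac{\hat f_{-i}(X_i+H^{1/2}Z_i)}{f_0(X_i+H^{1/2}Z_i;\ \hat\mu,\ \hat\Sigma+H)} .\label{TT}
\end{equation}
Smoothing the model along with the data goes back to Fan (1994) and Basu and Lindsay (1994). It removes the smoothing bias, but the statistic then sees only the divergence that remains after smoothing. The main work is to prove that enough of it remains.

The paper proceeds as follows. Section~2 bounds the divergence that survives smoothing. Section~3 analyzes the statistic \eqref{TT}, and Section~4 calibrates it and derives its power. Section~5 proves the lower bound and the main theorem. Section~6 discusses what remains open.

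\section{Kernel Smoothing of Log-Concave Densities}

The infimum in $\mathcal D(f)$ is attained at the mean and covariance of $f$, and $\mathcal D(f)$ is affine invariant. We therefore assume in this section that $f$ is log-concave and \emph{isotropic}, that is, it has mean $0$ and covariance $I_d$.

\subsection{Preliminaries}

Let $\phi_s$ be the $N(0,sI_d)$ density and $\gamma$ the standard normal measure. Write $f_s=f*\phi_s=e^{-V_s}$, so that $s$ plays the role of $h^2$. Let $X\sim f$ and let $(Y_s)$ be a Brownian motion started at $X$. Then $Y_s\sim f_s$. We use the following known results.

\begin{itemize}[leftmargin=2.6em]
\item[(F1)] Affine maps and convolutions preserve log-concavity. For isotropic log-concave $X$, we have $P(|X|>t\sqrt d)\le Ce^{-ct}$ and $\E|v\cdot X|\ge c|v|$ for all $t>0$ and $v\in\R^d$ (Lov\'asz and Vempala, 2007).
\item[(F2)] For $t>0$ and a Lipschitz function $\varphi\not\equiv0$, the map $s\mapsto\E\big(\E[\varphi(Y_t)\mid Y_s]\big)^2$ is log-convex on $[t,\infty)$ (Klartag and Putterman, 2023, Theorem 2.4).
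\item[(F3)] A log-concave law within total variation distance $1/4$ of $N(0,\sigma^2I_d)$ has Poincar\'e constant at most $C\sigma^2$ (Milman, 2009, Theorem 5.5, with Cheeger's inequality).
\item[(F4)] If $U$ is log-concave and $q$ is a polynomial of degree at most $j$ with $\E q(U)^2=1$, then $P(|q(U)|\le t)\le Cjt^{1/j}$ (Carbery and Wright, 2001, Theorem 8).
\end{itemize}

For $s>0$ define $u_s=\log(f_s/\phi_{1+s})$, $M_s=s\nabla^2V_s$, and
$$
D(s)=\KL(f_s\|\phi_{1+s}),\qquad J(s)=\E|\nabla u_s(Y_s)|^2,\qquad m(s)=s\,\E|\nabla V_s(Y_s)|^2=\E\tr M_s(Y_s).
$$
Since $M_s(y)=I_d-s^{-1}\Cov(X\mid Y_s=y)$ and $f_s$ is log-concave, we have $0\preceq M_s\preceq I_d$. The derivatives of $V_s$ grow at most polynomially, locally uniformly in $s>0$ (Klartag and Putterman, 2023, Lemma 2.2). This justifies the differentiations and integrations by parts below. The de Bruijn identity and its derivative (see Villani, 2000) give
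\begin{equation}
D'(s)=-\tfrac12J(s),\qquad J(s)=\frac{m(s)}s-\frac d{1+s},\qquad s\,m'(s)=\E\tr\{M_s(I_d-M_s)\}\ge0 .\label{flow}
\end{equation}
By data processing and lower semicontinuity, $D(s)\to D(0)=\mathcal D(f)$ as $s\downarrow0$. Convolution does not decrease entropy, so $D(s)\le\frac d2\log(1+1/s)\le d/(2s)$.

We also need a variant of the inequality of Brascamp and Lieb (1976), proved by the usual duality argument.

\begin{lemma}\label{BL}
Let $e^{-V}$ be a smooth positive log-concave density with Poincar\'e constant $C_P$. Suppose that $\psi$ is square integrable and locally Lipschitz, and that almost everywhere
$$
|v\cdot\nabla\psi|\le a\,(v^\top\nabla^2V\,v)^{1/2}+b|v|\quad\text{for all }v,
$$
where $a$ is a function and $b$ is a constant. Then $(\Var\,\psi)^{1/2}\le\|a\|_2+b\sqrt{C_P}$.
\end{lemma}

\begin{proof}
Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $\chi\in C_c^\infty$. Bochner's formula gives $\E[\nabla\chi^\top\nabla^2V\,\nabla\chi]\le\|\mathcal L\chi\|_2^2$. The Poincar\'e inequality gives $\E|\nabla\chi|^2\le C_P\|\mathcal L\chi\|_2^2$. Hence
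$$
|\E[\psi\,\mathcal L\chi]|=|\E[\nabla\psi\cdot\nabla\chi]|\le(\|a\|_2+b\sqrt{C_P})\|\mathcal L\chi\|_2 .
$$
The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants (Bakry et al., 2014, Section 3.2). So the functions $\mathcal L\chi$ are dense among the mean-zero functions in $L^2$.
\end{proof}

\subsection{Two Properties of the Smoothed Density}

The next lemma is the key step. It shows that if $m$ is small at one bandwidth, then little divergence is hidden at all smaller bandwidths together, even when $f$ is discontinuous.

\begin{lemma}\label{logistic}
For every $s>0$,
\begin{equation}
s\,m'(s)\ge\tfrac1{19}\,m(s)\{1-m(s)\}.\label{log}
\end{equation}
Consequently, if $m(s)\le1/2$, then $D(0)-D(s)\le19\,m(s)$.
\end{lemma}

\begin{proof}
Inequality \eqref{log} does not involve isotropy, so we may rescale $X$ and take $s=1$. Fix $y$ and write $M=M_1(y)$. The law $\pi$ of $X$ given $Y_1=y$ has density proportional to $f(x)e^{-|x-y|^2/2}$. Its covariance is $I_d-M$, and its Poincar\'e constant is at most one (Brascamp and Lieb, 1976). Therefore the form
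$$
Q(g_1,g_2)=\E_\pi[\nabla g_1\cdot\nabla g_2]-\Cov_\pi(g_1,g_2)
$$
is positive semidefinite. Put $\xi=x-\E_\pi x$, $g_1=\xi^\top M\xi$ and $g_2=v\cdot\xi$. Then
$$
Q(g_1,g_2)=-\E_\pi[g_1g_2],\qquad Q(g_1,g_1)\le4\tr\{M^2(I_d-M)\},\qquad Q(g_2,g_2)=v^\top Mv .
$$
Let $\Phi(y)=\tr M_1(y)^2$. The derivative of the conditional covariance in the direction $v$ is $\E_\pi[\xi\xi^\top(v\cdot\xi)]$. Hence $v\cdot\nabla\Phi=2Q(g_1,g_2)$, and the Cauchy--Schwarz inequality for $Q$ gives
$$
|v\cdot\nabla\Phi|\le4\big(\tr\{M^2(I_d-M)\}\big)^{1/2}(v^\top Mv)^{1/2}.
$$
Here $M=\nabla^2V_1(y)$. Lemma~\ref{BL} with $b=0$, together with \eqref{flow}, yields $\Var\,\Phi(Y_1)\le16\,m'(1)$.

For $x\in[0,1]$ we have $x^4\ge x-3x(1-x)$. Therefore
$$
\Phi^2\ge\tr M^4\ge\tr M-3\tr\{M(I_d-M)\}.
$$
Also $0\le\E\Phi\le m$. Taking expectations gives $m-3m'\le\E\Phi^2\le m^2+16m'$, which is \eqref{log}.

If $m(s)\le1/2$, then $m(t)\le1/2$ for $t\le s$, so $m(t)/t\le38m'(t)$. By \eqref{flow},
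$D(0)-D(s)\le\frac12\int_0^sm(t)\,dt/t\le19m(s)$.
\end{proof}

\begin{remark}
The variance bound for a function of the Hessian eigenvalues is in the spirit of Klartag and Kolesnikov (2015), who treat optimal transport maps. Using the Poincar\'e deficit to obtain an approximate integration by parts formula is familiar from stability theory (Courtade and Fathi, 2020).
\end{remark}

The second property is a short consequence of (F2).

\begin{lemma}\label{convex}
If $f$ is not normal, then $J$ is positive, decreasing and log-convex on $(0,\infty)$, and $D$ is log-convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
Positivity holds because $f_s\ne\phi_{1+s}$. Let $\varphi_s(y)=(1+s)\nabla u_s(y)=y-(1+s)\nabla V_s(y)$, a Lipschitz map. For $0<t<s$,
$$
\E[Y_t\mid Y_s]=Y_s-(s-t)\nabla V_s(Y_s),\qquad \E[\nabla V_t(Y_t)\mid Y_s]=\nabla V_s(Y_s).
$$
Thus $\E[\varphi_t(Y_t)\mid Y_s]=\varphi_s(Y_s)$, and $(1+s)^2J(s)=\E|\varphi_s(Y_s)|^2$ is nonincreasing. It is log-convex by (F2) applied to each coordinate, since sums of log-convex functions are log-convex. Products and integrals of log-convex functions are log-convex too. The claim follows for $J$, and then for $D(s)=\frac12\int_0^\infty J(s+t)\,dt$.
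\end{proof}

\subsection{The Divergence That Survives Smoothing}

\begin{theorem}\label{survive}
Let $f$ be an isotropic log-concave density on $\R^d$, $d\ge2$, with $\mathcal D(f)\ge\eps$. The following hold for every $s>0$.
\begin{itemize}[leftmargin=2em]
\item[(i)] If $0<\eps\le1$, then
$$D(s)\ge\frac{\eps}{154}\exp\Big(-\frac{400\,sd}{\eps}\Big).$$
\item[(ii)] If $C\log^2d\le\eps\le d$, then
$$D(s)\ge\exp\Big(-C\,\frac{d\log d}{\eps}\,\log\{d(1+s)\}\Big).$$
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $D(0)=\eps$. Indeed, choose $s'$ with $D(s')=\eps$ and replace $X$ by $Y_{s'}/\sqrt{1+s'}$. This replaces $D(s)$ by $D(s'+(1+s')s)\le D(s)$.

Since $J$ decreases, $D(t)\ge\frac t2J(2t)$. By \eqref{flow},
\begin{equation}
m(2t)\le2td+4D(t),\qquad t>0.\label{mD}
\end{equation}

\noindent\textbf{Part (i): Small divergences.}
If the right side of \eqref{mD} is at most $1/2$, Lemma~\ref{logistic} gives
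$$
\eps\le D(2t)+19m(2t)\le77D(t)+38td .
$$
Otherwise the final bound holds because $\eps\le1$. Taking $t=\eps/(76d)$, we obtain $D(t)\ge\eps/154$. This settles the case $s\le t$. For $s\ge t$, log-convexity of $D$ gives $D(s)\ge\eps\,154^{-s/t}$. Since $76\log154<400$, part (i) follows.

\medskip
\noindent\textbf{Part (ii): Large divergences.}

\emph{Step 1: a bandwidth at which the divergence is still large.}
Write $V=V_s$, and let $Y,Y'$ be independent with density $f_s$. By convexity,
$$
\nabla V(Y)\cdot Y'\le\{V(Y')-\min V\}+\{Y\cdot\nabla V(Y)-V(Y)+V(0)\}.
$$
Both terms in braces are nonnegative. Each has mean at most $d$, by convexity and the identity $\E[(Y-y)\cdot\nabla V(Y)]=d$. The left side has mean zero, so its absolute value has mean at most $4d$. By (F1), $\E|\nabla V(Y)|\le Cd$.

Now $\sqrt s\,\nabla V_s(Y_s)$ is the conditional mean of the standard normal vector $(Y_s-X)/\sqrt s$, so its fourth moment is at most $3d^2$. H\"older's inequality gives $m(s)\le(Cd\sqrt s)^{2/3}(3d^2)^{1/3}$. Thus $m(s_1)\le1/2$ for $s_1=cd^{-4}$.

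Use Lemma~\ref{logistic} below $s_1$ and the monotonicity of $m$ above it. For $t\le1/2$ this gives $D(0)-D(2t)\le10+Cm(2t)\log d$. By \eqref{mD}, there is a universal $C_0\ge1$ such that
$$
\eps\le10+C_0\{D(t)+td\}\log d .
$$
Set $t_0=\eps/(4C_0d\log d)$. If the constant in (ii) is large, then $\eps\ge20$ and $1/d\le t_0\le1/2$. It follows that
\begin{equation}
D(t_0)\ge dt_0,\qquad J(t_0)\le\frac{m(2t_0)}{t_0}\le\frac{6D(t_0)}{t_0}.\label{t0}
\end{equation}

\emph{Step 2: comparison with the Hellinger distance.}
Let $\eta(s)=\int(\sqrt{f_s}-\sqrt{\phi_{1+s}})^2\le D(s)$ and $\psi=|\nabla u_s|$. The heat equation gives
$$
\eta'(s)=-\frac14\int\psi^2\sqrt{f_s\phi_{1+s}} .
$$
Suppose that $\eta(s)\le1/16$. Then the total variation distance is at most $1/4$, and (F3) applies to $f_s$. Since $0\preceq\nabla^2V_s\preceq I_d/s$,
$$
|v\cdot\nabla\psi|\le s^{-1/2}(v^\top\nabla^2V_s\,v)^{1/2}+|v|/(1+s).
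$$
Lemma~\ref{BL} gives $\Var\,\psi(Y_s)\le C/s$. The measure $\nu$ with density $\min(f_s,\phi_{1+s})$ has mass at least $3/4$. By the triangle inequality in $L^2(\nu)$,
$$
\tfrac{\sqrt3}2\,\E\psi(Y_s)\le2|\eta'(s)|^{1/2}+Cs^{-1/2}.
$$
Therefore $J(s)\le C\{|\eta'(s)|+1/s\}$. As $\eta$ decreases, we can integrate this bound from $s$ onward. Using $D(d)\le1/2$, we find that whenever $s\ge1/d$ and $\eta(s)\le1/16$,
\begin{equation}
\int_s^{2s}J(t)\,dt\le C,\qquad D(s)\le C_1\log d .\label{hel}
\end{equation}
Take the constant in (ii) so large that $dt_0\ge2C_1\log d$. Then \eqref{t0} and \eqref{hel} force $\eta(t_0)>1/16$. Hence there is $s_*>t_0$ with $\eta(s_*)=1/16$, and $D(s_*)\le D(t_0)/2$.

\emph{Step 3: the Fisher information at $s_*$.}
Let $\beta=-J'(s_*)/J(s_*)>0$. By Lemma~\ref{convex}, $J(s)\ge J(s_*)e^{-\beta(s-s_*)}$ for all $s$. So \eqref{hel} gives
$$
J(s_*)\le C(\beta+1/s_*).
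$$
Log-convexity also gives $J(s)\le J(t_0)e^{-\beta(s-t_0)}$ on $[t_0,s_*]$. With \eqref{t0},
$$
\frac{D(t_0)}2\le D(t_0)-D(s_*)\le\frac{J(t_0)}{2\beta}\le\frac{3D(t_0)}{\beta t_0}.
$$
Thus $\beta\le6/t_0$ and $J(s_*)\le C/t_0$.

Next, $m\le d$ gives $J(s_*)e^{\beta s_*/2}\le J(s_*/2)\le2d/s_*$. So either $s_*J(s_*)\le1$ or $\beta s_*\le2\log(2d)$. In both cases $s_*J(s_*)\le C\log d$. Since $\eps\le d$, we conclude that
$$
k:=\lceil64(1+s_*)J(s_*)\rceil\le C\,d\log d/\eps .
$$

\emph{Step 4: a separating polynomial.}
Let $g^2$, with $g\ge0$, be the density of $Y_{s_*}/\sqrt{1+s_*}$ with respect to $\gamma$. Norms are now taken in $L^2(\gamma)$. We have $\|g\|=1$, $\|g-1\|=1/4$ and $\|\nabla g\|^2=(1+s_*)J(s_*)/4$. Let $p$ be the orthogonal projection of $g$ on the polynomials of degree at most $k$. The Hermite expansion gives $\delta:=\|g-p\|\le1/16$. From
$$
gp-1=(g+1)\Big\{(g-1)-\frac g{g+1}(g-p)\Big\}
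$$
we get $\|gp-1\|\ge1/4-\delta$. Since $\int gp\,d\gamma=\|p\|^2=1-\delta^2$,
\begin{equation}
\int p^2(g^2-1)\,d\gamma=\|gp-1\|^2-\delta^2\ge\frac1{16}-\frac\delta2\ge\frac1{32}.\label{sos}
\end{equation}

For $s\le s_*$ we have $D(s)\ge1/16$, which suffices. Let $s>s_*$, and put $\rho^2=(1+s_*)/(1+s)$ and $U=Y_s/\sqrt{1+s}$. Let $q$ be the polynomial with $\E q(\rho x+\sqrt{1-\rho^2}Z)=p(x)^2$ for $Z\sim\gamma$. It is obtained by multiplying the Hermite component of $p^2$ of degree $j$ by $\rho^{-j}$. By Gaussian hypercontractivity,
$$
\|q\|\le\rho^{-2k}\|p^2\|\le\{3(1+s)\}^k .
$$
The law of $U$ is within total variation distance $1/4$ of $\gamma$, so $P(|q(U)|\le2\|q\|)\ge1/2$. Then (F4) gives $\{\E q(U)^2\}^{1/2}\le(Ck)^{2k}\|q\|$. By \eqref{sos} and the Cauchy--Schwarz inequality,
$$
\frac1{32}\le\E q(U)-\E q(Z)\le\sqrt{\eta(s)}\,\big[\{\E q(U)^2\}^{1/2}+\|q\|\big].
$$
Hence $D(s)\ge\eta(s)\ge\{Ck^2(1+s)\}^{-2k}$. Since $k\le Cd\log d/\eps\le Cd$, part (ii) follows.
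\end{proof}

\section{Test Statistic and Finite-Sample Results}

We now relate the statistic \eqref{TT} to the smoothed divergence. For a general log-concave $f$, the function $D$ refers to an isotropic affine image of $f$. We impose the following conditions, in which $C$ is a sufficiently large universal constant.

\begin{itemize}[leftmargin=2.6em]
\item[(C1)] The observations are independent with a log-concave density $f$ on $\R^d$, and $d\ge2$.
\item[(C2)] Either (a) $h^2=n^{-1/(10d)}$ and $n\ge C^d$, or (b) $h^2=d\log^2n$ and $n\ge d^C$.
\end{itemize}

\begin{theorem}\label{stat}
Under \textnormal{(C1)} and \textnormal{(C2)}, the law of $\widetilde T_n$ is unchanged by invertible affine maps of the data. Each of the following holds with probability at least $1-Cn^{-1/24}$.
\begin{itemize}[leftmargin=2em]
\item[(i)] Under $H_0$, \ $n^{-1}\log\widetilde T_n\le2n^{-1/8}$.
\item[(ii)] For any log-concave $f$, \ $n^{-1}\log\widetilde T_n\ge D(h^2)-3n^{-1/8}$.
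\end{itemize}
\end{theorem}

\begin{proof}
Put $s=h^2$ and $W_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$. Then $\log\widetilde T_n=\sum_i\ell_i(W,Z_i)$, where
$$
\ell_i(w,z)=\frac d2\log\frac{1+s}s+\log\Big\{\frac1{n-1}\sum_{j\ne i}e^{-|z+(w_i-w_j)/h|^2/2}\Big\}+\frac{|w_i+hz|^2}{2(1+s)} .
$$
An affine map of the data multiplies all $W_i$ by one orthogonal matrix, which can be absorbed into the $Z_i$. This proves invariance, and we take $f$ isotropic from now on. Under (C2), $1/s\le n^{1/20}$, and $n$ exceeds any fixed power of $d$ that we need.

\medskip
\noindent\textbf{Reduction to known parameters.}
Let $L=C\sqrt d\log n$ and $b=1+1/h$. By (F1), $\max_i|X_i|\le L$ with probability at least $1-1/n$. By Chebyshev's inequality, $|\hat\mu|+\|\hat\Sigma-I_d\|\le n^{-1/3}$ with probability at least $1-Cd^2n^{-1/3}$. On these events, $\max_i|W_i-X_i|\le CLn^{-1/3}$.

If all $|w_j|$ and $|w_j'|$ are at most $2L$, the formula for $\ell_i$ gives
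\begin{gather*}
\big|\ell_i(w,z)-\tfrac d2\log(1+1/s)\big|\le C(|z|+bL)^2,\\
|\ell_i(w,z)-\ell_i(w',z)|\le Cb(|z|+bL)\max_j|w_j-w_j'| .
\end{gather*}
Define $\Lambda_n=n^{-1}\sum_i\int\ell_i(X,z)\,d\gamma(z)$. Given data in the two events above, $n^{-1}\log\widetilde T_n$ has variance at most $Cb^4L^4/n$, and its mean is within $Cb^2L^2n^{-1/3}$ of $\Lambda_n$. Since $b^2L^2\le n^{1/10}$,
\begin{equation}
P\big(|n^{-1}\log\widetilde T_n-\Lambda_n|>n^{-1/8}\big)\le Cn^{-1/24}.\label{red}
\end{equation}
Let $K_i(y)=\phi_s(y-X_i)$. Let $\bar K$ be the average of the $K_j$, and $\bar K_{-i}$ the average without $K_i$. Then
$$
\Lambda_n=\KL(\bar K\|\phi_{1+s})-\Delta_n,\qquad\Delta_n=\frac1n\sum_i\int K_i\log\frac{\bar K}{\bar K_{-i}} .
$$
We have $\Delta_n\ge0$, because $\log x\le x-1$ and $\sum_iK_i(\bar K_{-i}-\bar K)=\sum_iK_i(\bar K-K_i)/(n-1)\le0$.

\medskip
\noindent\textbf{Part (i): The null hypothesis.}
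As in Goldfeld et al.\ (2020), bound the divergence by the chi-square divergence:
$$
\E\,\KL(\bar K\|\phi_{1+s})\le\frac1n\int\frac{\E K_1^2}{\phi_{1+s}}=\frac{(1+1/s)^d}n\le n^{-1/6}.
$$
Markov's inequality, $\Delta_n\ge0$ and \eqref{red} give (i).

\medskip
\noindent\textbf{Part (ii): Log-concave densities.}
Since $\KL(\bar K\|f_s)\ge0$, we have $\KL(\bar K\|\phi_{1+s})\ge n^{-1}\sum_i\int K_iu_s$. This is an average of independent terms with mean $D(s)$. By Jensen's inequality,
$$
-(|y|^2+d)/(2s)\le\log\{f_s(y)/\phi_s(0)\}\le0 .
$$
So each term has standard deviation at most $Cd(1+1/s)$. By Chebyshev's inequality, the average exceeds $D(s)-n^{-1/8}$ with the required probability. It remains to show that $\E\Delta_n\le n^{-1/6}$.

Let $Y=X_1+hZ_1$, $w=K_1(Y)/\sum_jK_j(Y)$ and $G=-\log(1-w)$. Then $\E\Delta_n\le\E G$. Moreover, $G\le w(1+G)$ and $G\le\log2+|Y-X_2|^2/(2s)$. As $w\le1$, the Cauchy--Schwarz inequality gives
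\begin{equation}
\E\Delta_n\le Cd(1+1/s)(\E w)^{1/2}.\label{delta}
\end{equation}
In case (a), by symmetry,
$$
\E w=\frac1n\E\int\frac{\sum_iK_i^2}{\sum_iK_i}\le\frac1n\E\int\Big(\sum_iK_i^2\Big)^{1/2}\le n^{-1/2}(4\pi s)^{-d/4}\int\sqrt{f_{s/2}} .
$$
Let $y_0$ minimize $V=V_{s/2}$. The inequality $V((y+y_0)/2)\le\{V(y)+V(y_0)\}/2$ gives $\int e^{-V/2}\le2^de^{V(y_0)/2}$. Also $V(y_0)$ is at most the entropy of $f_{s/2}$, hence at most $\frac d2\log\{2\pi e(1+s/2)\}$. Thus $\E w\le3^ds^{-d/4}n^{-1/2}$, and \eqref{delta} gives $\E\Delta_n\le Cd\,3^{d/2}n^{-3/16}\le n^{-1/6}$.

In case (b), the arithmetic--geometric mean inequality gives
$$
w\le\frac1n\exp\Big\{\frac1n\sum_j\frac{|X_1-X_j|^2}{2s}+\frac{Z_1\cdot(X_1-\hat\mu)}h\Big\}.
$$
When $\max_i|X_i|\le L$, the mean over $Z_1$ is at most $e^{4L^2/s}/n\le C/n$. Hence $\E w\le C/n$, and \eqref{delta} again suffices.
\end{proof}

\section{Bootstrap Calibration}

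The parametric bootstrap of Al-Labadi et al.\ (2026) carries over to $\widetilde T_n$.

\subsection*{Bootstrap Calibration Algorithm}

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=4.2em]
\item Choose $h$ by one of the rules in (C2) and compute $\widetilde T_n$.
\item For $b=1,\dots,B$, draw $n$ points from $f_0(\cdot;\hat\mu,\hat\Sigma)$. Compute their statistic $\widetilde T_n^{*(b)}$, with new parameter estimates and new $Z_i$.
\item Set $p_{\rm boot}=\big(1+\#\{b:\widetilde T_n^{*(b)}\ge\widetilde T_n\}\big)/(B+1)$, and reject when $p_{\rm boot}\le\alpha$.
\end{enumerate}

\begin{theorem}\label{power}
Let $n>d\ge2$, $0<\alpha<1$ and $B\ge2/\alpha$. The test has level at most $\alpha$. In each of the following cases, its power is at least $1-C\alpha^{-1}n^{-1/24}$ at every log-concave $f$ with $\mathcal D(f)\ge\eps$.
\begin{itemize}[leftmargin=2em]
\item[(i)] $h^2=n^{-1/(10d)}$, \ $0<\eps\le1$, \ and \ $n\ge(C/\eps)^{10d}$.
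\item[(ii)] $h^2=d\log^2n$, \ $C\log^2d\le\eps\le d$, \ and \ $\log n\ge C(d/\eps)\log^2d$.
\end{itemize}
\end{theorem}

\begin{proof}
The invariance argument in Theorem~\ref{stat} needs only $n>d$. It shows that the replicates are independent of the data and have the null law of $\widetilde T_n$. Under $H_0$ the $B+1$ statistics are thus exchangeable, which gives the level.

In both cases (C2) holds, and we claim that $D(h^2)\ge6n^{-1/8}$. In case (i), $h^2\le\eps$, so Theorem~\ref{survive}(i) gives $D(h^2)\ge\eps e^{-400d}/154$, which is enough. In case (ii), put $\kappa=d\log d/\eps\le d$. Theorem~\ref{survive}(ii) gives
$$
-\log D(h^2)\le C\kappa(\log d+\log\log n).
$$
This is at most $\frac1{16}\log n$ once $\log n$ exceeds a large multiple of $\kappa\log d$. The claim follows.

By Theorem~\ref{stat}(ii), $n^{-1}\log\widetilde T_n\ge3n^{-1/8}$ except with probability $Cn^{-1/24}$. On this event, acceptance requires more than $\alpha(B+1)-1\ge\alpha(B+1)/2$ replicates to violate the bound in Theorem~\ref{stat}(i). By Markov's inequality, that has probability at most $C\alpha^{-1}n^{-1/24}$.
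\end{proof}

\begin{remark}
Neither bandwidth formula involves $\eps$ or $f$. The first, $h=n^{-1/(20d)}$, has the form of the usual rule of thumb $n^{-1/(d+4)}$ but smooths more. We have not optimized its exponent.
\end{remark}

\section{The Minimax Sample Size}

The lower bound uses a random alternative, obtained by lowering the normal density near the points of a Poisson process. Random deletions of this general kind were used for convex bodies by Eldan (2011). Here the modification is stationary, so on average it leaves the normal density unchanged up to a constant.

\begin{theorem}\label{lower}
There are universal constants $c$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\eps\le cd/\log d$ and $\log n\le cd\log(1+1/\eps)$. For every test whose rejection probability at $N(0,I_d)$ is at most $\alpha$, there is a density $f$ such that $-\log f(x)-|x|^2/4$ is convex, $\mathcal D(f)\ge\eps$, and the power at $f$ is at most $\alpha+0.01$.
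\end{theorem}

\begin{proof}
\textbf{Step 1: Construction.}
Let $a>0$ and $\lambda\ge1$ be chosen below, and put $R^2=2ad$. Let $\Pi$ be a homogeneous Poisson process on $\R^d$ with an average of $\lambda$ points in a ball of radius $R$. Define
$$
w(x)=\exp\big[\tfrac14\min\{\mathrm{dist}(x,\Pi)^2-R^2,\,0\}\big],\qquad\mathcal Z=\int w\,d\gamma,\qquad f=w\phi_1/\mathcal Z .
$$
Up to an additive constant,
$$
-\log f(x)-\tfrac14|x|^2=\tfrac14\max\Big\{|x|^2,\ \max_{z\in\Pi}(R^2+2x\cdot z-|z|^2)\Big\},
$$
which is convex. Put $\tau(x)=\min\{1,(\mathrm{dist}(x,\Pi)/R)^d\}$, so that $P(\tau(x)\ge t)=e^{-\lambda t}$ for $0\le t\le1$. By Bernoulli's inequality,
\begin{equation}
w=\exp\{-\tfrac{ad}2(1-\tau^{2/d})\}\le e^{-a(1-\tau)} .\label{w}
\end{equation}
Also $w=1$ on the set $U=\{\tau=1\}$.

\medskip
\noindent\textbf{Step 2: Weak dependence.}
Let $v(x,y)$ be the fraction of the ball of radius $R$ about $x$ that lies within distance $R$ of $y$. The intersection of the two balls is contained in a ball of squared radius $(R^2-|x-y|^2/4)_+$. Hence $v(x,y)\le e^{-|x-y|^2/(16a)}$, and Gaussian integration gives
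\begin{equation}
\omega:=\sup_y\int(e^{\lambda v(x,y)}-1)\,d\gamma(x)\le\sum_{j\ge1}\frac{\lambda^j}{j!}\Big(1+\frac j{8a}\Big)^{-d/2}.\label{omega}
\end{equation}
Let $F_x=F(\tau(x))$, where $F$ is bounded, nonnegative and nondecreasing, and let $\bar F=\E F_x$. We claim that
\begin{equation}
\E\prod_{i=1}^nF_{x_i}\ge\bar F^n,\qquad\E\Big[F_y\prod_{i=1}^nF_{x_i}\Big]\le\bar F\,e^{\lambda\sum_iv(y,x_i)}\,\E\prod_{i=1}^nF_{x_i}.\label{fkg}
\end{equation}
The first bound is the Harris--FKG inequality (Last and Penrose, 2017, Theorem 20.4), since each $F_x$ decreases when points are added to $\Pi$.

For the second, compute $F_y$ after deleting all points within distance $R$ of some $x_i$. This gives $F_y'\ge F_y$, independent of $\prod_iF_{x_i}$. The event that no deleted point is within distance $R$ of $y$ is independent of $F_y'$ and has probability at least $e^{-\lambda\sum_iv(y,x_i)}$. On it, $F_y'=F_y$. So $\E F_y'\le\bar Fe^{\lambda\sum_iv(y,x_i)}$, as required.

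In particular, $0\le\Cov(F_x,F_y)\le\bar F^2(e^{\lambda v(x,y)}-1)$. Using $2|q(x)q(y)|\le q(x)^2+q(y)^2$, we obtain
\begin{equation}
\Var\int q(x)F_x\,d\gamma(x)\le\omega\bar F^2\int q^2\,d\gamma,\qquad q\in L^2(\gamma).\label{var}
\end{equation}

\noindent\textbf{Step 3: Choice of parameters.}
Let $\eps_0=288^{-4}$. If $\eps\le\eps_0$, take $\lambda=1$ and $a=36\sqrt\eps$. Then \eqref{omega} gives $\omega\le2(8a)^{d/2}\le2\eps^{d/8}$.

If $\eps>\eps_0$, take $\lambda=5\eps+2$ and $a=2\lambda$. Splitting the sum in \eqref{omega} at $j=8a$ gives
$$
\omega\le\exp(\lambda e^{-d/(32a)})-1+e^\lambda2^{-d/2}\le e^{-d/(64a)}\le d^{-3},
$$
provided $c$ is small and $d$ is large. In both cases, for a universal $c_1>0$,
\begin{equation}
\omega\le(1+1/\eps)^{-c_1d},\qquad d^2\omega/\min(\eps,1)\to0 .\label{small}
\end{equation}
All limits in this proof are as $d\to\infty$, uniformly in $\eps$ and $n$.

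\medskip
\noindent\textbf{Step 4: Separation.}
By \eqref{var}, the ratio of each of $\mathcal Z$, $\gamma(U)$ and $\gamma(\tau>1/2)$ to its mean tends to one in probability. The bounds that follow hold with probability tending to one.

Suppose $\eps\le\eps_0$. Then $\gamma(U)\ge1/3$ and $\gamma(\tau\le1/2)\ge1/3$. By \eqref{w}, $\mathcal Z\le1-a/12$. Hence
$$
\int_Uf-\gamma(U)=\gamma(U)(1/\mathcal Z-1)\ge a/36=\sqrt\eps .
$$
Pinsker's inequality gives $\KL(f\|\phi_1)\ge2\eps$.

Suppose $\eps>\eps_0$. By \eqref{w},
$$
\E\mathcal Z\le e^{-\lambda}+\int_0^1\lambda e^{-\lambda t-2\lambda(1-t)}\,dt\le2e^{-\lambda}=2\,\E\gamma(U).
$$
Hence $\int_Uf\ge0.4$, while $\gamma(U)\le1.1e^{-\lambda}$. Data processing gives $\KL(f\|\phi_1)\ge0.4(\lambda-0.1)-\log2\ge2\eps$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $f$. Apply \eqref{var} with $F_x=w(x)$ to the functions $x_j$ and $x_jx_k-\delta_{jk}$. This gives $|\mu|^2+\tr(\Sigma-I_d)^2=O_p(d^2\omega)$. By \eqref{small}, with probability tending to one,
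$$
\mathcal D(f)=\KL(f\|\phi_1)-\KL\big(f_0(\cdot;\mu,\Sigma)\,\|\,\phi_1\big)\ge\eps .
$$

\noindent\textbf{Step 5: Indistinguishability.}
Let $\bar P$ be the law of a sample of size $n$ from $f$, averaged over $\Pi$. Its density with respect to $\gamma^{\otimes n}$ is $\E[\mathcal Z^{-n}\prod_iw(x_i)]$. Let $\E_*$ denote expectation after reweighting the law of $\Pi$ by $\prod_iw(x_i)$. Jensen's inequality and the two bounds in \eqref{fkg} give
$$
\frac{d\bar P}{d\gamma^{\otimes n}}\ge\E\Big[\prod_iw(x_i)\Big](\E_*\mathcal Z)^{-n}\ge\Big\{\int\prod_ie^{\lambda v(y,x_i)}\,d\gamma(y)\Big\}^{-n}.
$$
A second use of Jensen's inequality gives
$$
\KL(\gamma^{\otimes n}\|\bar P)\le n\log(1+\omega)^n\le n^2\omega .
$$
This tends to zero if $c\le c_1/4$. So the power averaged over $\Pi$ is at most $\alpha+o(1)$. By Step 4, for large $d$ some realization of $f$ has $\mathcal D(f)\ge\eps$ and power at most $\alpha+0.01$.
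\end{proof}

\begin{theorem}\label{main}
There are universal constants $c$, $C$ and $d_0$ such that, for $d\ge d_0$, the minimax sample size for problem \eqref{H} over log-concave densities satisfies the following.
\begin{itemize}[leftmargin=2em]
\item[(i)] If $0<\eps\le1$, then $c\,d\log(2/\eps)\le\log n^*(d,\eps)\le C\,d\log(2/\eps)$.
\item[(ii)] If $1\le\eps\le cd/\log d$, then $c\,d/\eps\le\log n^*(d,\eps)\le C\min\{d,\,(d/\eps)\log^2d\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Both lower bounds follow from Theorem~\ref{lower}. Theorem~\ref{power}(i) gives the upper bound in (i). Since $n^*$ is nonincreasing in $\eps$, it also gives $\log n^*\le Cd$ for $\eps\ge1$. This proves (ii) when $\eps\le C\log^2d$. Theorem~\ref{power}(ii) covers the larger values of $\eps$.
\end{proof}

\begin{remark}[Estimating the divergence]
An estimator of $\mathcal D(f)$ with error below $\eps/2$ yields a test of \eqref{H}. So, for $d\ge d_0$ and $d^C\le n\le e^d$, no estimator has error below $cd/\log n$ with probability $0.95$ at every log-concave $f$. This applies to $n^{-1}\log T_n$ with any kernel and any bandwidth.
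\end{remark}

\section{Discussion and Conclusion}

For testing normality against log-concave alternatives in large dimension, the sample size at any fixed divergence is $e^{\Theta(d)}$. The curse of dimensionality therefore belongs to the testing problem itself, and it persists under strong log-concavity. A leave-one-out kernel likelihood ratio attains this order once the null density and the evaluation points are smoothed along with the data.

The results have three limitations. First, they determine the order of $\log n^*$, not that of $n^*$, and the constants are too large to guide the design of an experiment. Second, for growing $\eps$ the two bounds differ by a factor of up to $\log^2d$, which we have not removed. Third, the upper bounds concern $\widetilde T_n$. We do not know whether some bandwidth makes the unmodified statistic $T_n$ optimal in the same sense.

Lemma~\ref{logistic} rests on an inequality that holds for every log-concave density and makes no reference to the normal model. It may therefore help with other null families, and with deciding whether $e^{O(d)}$ observations suffice to estimate an arbitrary log-concave density.

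\section*{References}

\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit tests via kernel density estimation: univariate and multivariate approaches. arXiv:2610.22541.
\item Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness. \emph{Ann. Inst. Statist. Math.} 46.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.
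\item Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry--\'Emery theorem on $\R^n$. \emph{J. Funct. Anal.} 279.
\item De, A., Nadimpalli, S. and Servedio, R. A. (2023). Testing convex truncation. \emph{Proc. SODA}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Learning multivariate log-concave distributions. \emph{Proc. COLT}.
\item Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. \emph{Discrete Comput. Geom.} 46.
\item Fan, Y. (1994). Testing the goodness of fit of a parametric density function by kernel method. \emph{Econometric Theory} 10.
\item Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66.
\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
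\item Klartag, B. and Kolesnikov, A. V. (2015). Eigenvalue distribution of optimal transportation. \emph{Anal. PDE} 8.
\item Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32. arXiv:2107.09496.
\item Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\item Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177.
\item Villani, C. (2000). A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46.
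\item arXiv:2612.27425. Learning a distribution can be exponentially easier than learning its score.
\item arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures.
\end{description}

\end{document}
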